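# How Many Variables Does It Take to Approximate Half-Satisfiable Unique Games?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of variables that counting logic needs in order to distinguish Unique Games instances of satisfiability $1/2$ from instances of satisfiability less than $\delta$. We show that $n^{\Omega(\delta^{25})}$ variables are needed on large $n$-vertex instances, already with $O(\delta^{-12})$ labels. When the label set is part of the input, the same construction shows that no sentence of fixed point logic with counting (FPC) separates satisfiability $1/2$ from satisfiability less than $(\log n)^{-1/25}$. The proof is elementary: a count of triangles takes the place of the Grassmann expansion theorem.

Our instances are systems of equations over $\mathbb F_2^m$ with exactly two equations on each adjacent pair of vertices. For instances of this form over a fixed label set, we also prove that $n^{O(\delta^{2/5})}$ variables suffice. On this class, the number of variables required is therefore $n^{\delta^{\Theta(1)}}$.

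## 1 Introduction

Once an optimization problem is known to be inapproximable in FPC, a quantitative question remains: how much more power would a symmetric computation need in order to approximate it? The usual measure is the number of variables. Every FPC sentence is invariant under equivalence in $C^k$, the $k$-variable counting logic, for some constant $k$. We may thus ask how quickly $k$ must grow with the size $n$ of the instance and with the desired accuracy.

Atserias and Dawar [2] began the study of inapproximability in counting logic. The main theorem of Tucker-Foltz's thesis [16, Theorem 4.4.7] (see also [17]) states that Unique Games has no FPC-definable $\alpha$-approximation on $\mathrm{poly}(1/\alpha)$ labels. In that construction, the satisfiability of the better instance tends to zero with $\alpha$, and the girth requirement limits $k$ to $O(\sqrt{\log n})$.

Dawar and Molnár [5] later obtained a $(1/2,\delta)$ gap in FPC for every constant $\delta>0$, by adapting the reduction behind the 2-to-2 Games Theorem [6, 11, 12]. The soundness of that reduction rests on expansion in the Grassmann graph. The quantitative versions known to us, such as [7], lose factors superpolynomial in $1/\delta$. A recent preprint [13] proves NP-hardness of the $(1-\varepsilon,\delta)$ gap for fixed $\varepsilon$ and $\delta$. Our question concerns the dependence on $\delta$, and we use none of these hardness theorems.

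In Section 3 we obtain the $(1/2,\delta)$ gap with polynomial parameters (Theorem 3.7). For every $q=2^m\ge 8$ and every $k$, we construct $C^k$-equivalent instances on $q$ labels, one of satisfiability $1/2$ and one of satisfiability less than $q^{-1/12}$, with at most $(q^{O(1)}k)^{mq^2/2}$ vertices. Hence the gap requires $n^{\Omega(\delta^{25})}$ variables. If the label set may grow, FPC fails even at $\delta=(\log n)^{-1/25}$ (Corollary 3.8).

In Section 4 we show that an exponent polynomial in $\delta$ is unavoidable for instances of the kind used here, in which the constraints on each edge form a two-element coset in $\mathbb F_2^m$. For these, $n^{O(\delta^{2/5})}$ variables suffice (Theorem 4.3 and Corollary 4.4). By comparison, Steurer's algorithm for general $d$-to-1 games [14], which builds on [1], has an exponent that decays only as an inverse power of $\log(1/\delta)$. Our upper bound does not cover arbitrary Unique Games instances.

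## 2 Preliminaries

Logarithms and entropies are in base 2. Throughout, $A=\mathbb F_2^m$ and $q=2^m$.

### 2.1 Unique games and bundles

An *instance* is a finite set of vertices together with a nonempty set of constraints $x_u+x_v=g$, where $u\ne v$ and $g\in A$. These are Group Unique Games instances in the sense of [16]. We reserve the word *vertex* for their unknowns, to avoid confusion with the variables of the logic. The *satisfiability* of an instance is the largest fraction of its constraints satisfied by a labeling of the vertices with elements of $A$.

A pair of vertices carrying a constraint is an *edge*, and the constraints on it form its *bundle*. An instance is *$\ell$-bundled* if the right-hand sides in each bundle form a coset of an $\ell$-dimensional subspace of $A$. In particular, an instance is 1-bundled exactly when every edge carries two constraints.

A labeling *satisfies a bundle* if it satisfies one of its constraints. It cannot satisfy two, so an $\ell$-bundled instance has satisfiability at most $2^{-\ell}$.

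### 2.2 Counting logic

An instance is encoded as a structure on its vertex set, with one symmetric binary relation for each $g\in A$. When the label set is part of the input, we instead use $A$ as an ordered second sort, with a single ternary relation listing the constraints.

We write $\mathbb A\equiv_{C^k}\mathbb B$ if the two structures satisfy the same $C^k$ sentences. By Hella's theorem [9], this holds exactly when Duplicator wins the $k$-pebble bijective game. In each round, Spoiler lifts a pair of pebbles, Duplicator chooses a bijection respecting the other pairs, and Spoiler places the lifted pair on an element and its image. Duplicator wins if the pebbles always define a partial isomorphism.

For every FPC sentence, and every FPC-definable approximation algorithm, there is a $k$ such that it gives the same answer on $C^k$-equivalent inputs [16, Sections 2.2 and 2.3].

### 2.3 The label-lifted instance

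The *label-lifted instance* $\mathcal G(U)$ of [16] has a vertex $(v,a)$ for each vertex $v$ of $U$ and each $a\in A$. For each constraint $x_u+x_v=g$ of $U$ and all $a,a'\in A$, it has the constraint
$$x_{(u,a)}+x_{(v,a')}=g+a+a'.$$
If $U$ is $\ell$-bundled, then so is $\mathcal G(U)$.

**Lemma 2.1** ([16, Lemma 4.1.1]). *The instances $U$ and $\mathcal G(U)$ have equal satisfiability.*

*Proof.* A labeling $x$ of $U$ gives the labeling $(v,a)\mapsto x_v+a$, which satisfies the same fraction of constraints. Conversely, given a labeling of $\mathcal G(U)$, choose independent uniform $a_v\in A$ and label $v$ by $x_{(v,a_v)}+a_v$. This satisfies the same fraction in expectation. ∎

### 2.4 Locally satisfiable parity systems

Let $\Phi$ be the set of the three nonzero linear functionals on $\mathbb F_2^2$. A *parity system* is a finite indexed family $E$ of equations over $\mathbb F_2$. Each $e\in E$ has three distinct unknowns $e(\lambda)$ and three bits $b(e,\lambda)$, indexed by $\lambda\in\Phi$, and reads
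$$\sum_{\lambda\in\Phi}\bigl(y_{e(\lambda)}+b(e,\lambda)\bigr)=0.$$
The three functionals sum to zero, and any two of them are independent. Thus $y$ satisfies $e$ if and only if there is a vector $s_e\in\mathbb F_2^2$, necessarily unique, such that
$$\lambda(s_e)=y_{e(\lambda)}+b(e,\lambda)\qquad\text{for all }\lambda\in\Phi. \tag{1}$$

We need a standard fact about random parity systems (compare [2]), with explicit parameters. It is proved in the Appendix.

**Lemma 2.2.** *For every $\eta\in(0,1]$ and every integer $w\ge1$, there is a parity system with $O(w\eta^{-10})$ equations that has the following properties.*

1. *For any three functions $g_\lambda$ from the unknowns to $[-1,1]$,*
$$\Bigl|\mathop{\mathbb E}_{e\in E}\prod_{\lambda\in\Phi}(-1)^{b(e,\lambda)}g_\lambda(e(\lambda))\Bigr|\le\eta.$$
2. *There is a nonempty family of partial assignments, called good, that is closed under restriction. A good assignment satisfies all equations inside its domain, and it has a good extension to every larger domain of size at most $w$.*

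## 3 Inapproximability of Unique Games with many variables

As in [16], we build a homogeneous instance $U_1$ and a shifted copy $U_2$, and then compare their label-lifted instances. The difference lies in the underlying graph. In place of a graph of high girth, we use tuples of parity equations together with linear maps into $A$. This design comes from the reduction of [6, 11], in the matrix form of Barak, Kothari and Steurer [3].

The new ingredient is the soundness argument. A bundle confines the label of a vertex to a two-point line in $A$. Three lines with different directions in a four-point plane either share a point or form a triangle. A good labeling makes the first outcome common, while the second is rare for every labeling. The parity system, however, forces the two outcomes to be almost equally likely.

### 3.1 The construction

Fix $q=2^m\ge8$ and $k\ge1$, and put
$$K:=mq^2/2,\qquad \eta:=q^{-3},\qquad w:=3Kk.$$
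Let $E$ be the parity system given by Lemma 2.2.

A *state* is a pair $f=(\mathbf e,M)$, where $\mathbf e=(e_1,\dots,e_K)\in E^K$ and $M=(M_1,\dots,M_K)$ is a tuple of linear maps $\mathbb F_2^2\to A$.

For a nonzero $z\in A$, let $\overline M_i:\mathbb F_2^2\to A/\langle z\rangle$ be the reduction of $M_i$. If this map has rank one, write it uniquely as $\overline M_i(s)=\lambda_i(s)a_i$, with $\lambda_i\in\Phi$ and $a_i\in A/\langle z\rangle$. The *block* $B(f,z)$ is the record consisting of $z$, the maps $\overline M_1,\dots,\overline M_K$ and, for each $i$:

- the equation $e_i$, if $\overline M_i$ has rank two;
- only the unknown $e_i(\lambda_i)$, if $\overline M_i$ has rank one;
- nothing further, if $\overline M_i=0$.

Define the *offset*
$$o(f,z):=\sum_{i:\ \operatorname{rank}\overline M_i=1}b(e_i,\lambda_i)\,a_i\ \in A/\langle z\rangle,$$
which we regard as a two-element subset of $A$.

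The vertices of both $U_1$ and $U_2$ are the states and the blocks. For each state $f$ and each $z\ne0$, there is an edge between $f$ and $B(f,z)$. Its two constraints express
$$x_f+x_{B(f,z)}\in\langle z\rangle\quad\text{in }U_1,\qquad\qquad x_f+x_{B(f,z)}\in o(f,z)\quad\text{in }U_2.$$
A block records its direction $z$, so distinct pairs $(f,z)$ give distinct edges. Both instances are therefore bipartite and 1-bundled.

**Lemma 3.1.** *The instance $U_1$ has satisfiability $1/2$.*

*Proof.* The zero labeling satisfies every bundle. ∎

### 3.2 Stars and triangles

Fix a labeling $x$ of $U_2$, and let $\beta$ be the fraction of bundles it satisfies. A *line of direction $z$* is a coset of $\langle z\rangle$. Define the line
$$L(f,z):=x_{B(f,z)}+o(f,z).$$
The bundle at $(f,z)$ is satisfied exactly when $x_f\in L(f,z)$. Note that $L(f,z)$ depends on $M$ only through its reduction modulo $z$.

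Let $\Xi$ be the vector space of $K$-tuples of linear functionals on $\mathbb F_2^2$. For $\xi\in\Xi$, write $z\xi$ for the tuple of maps $s\mapsto\xi_i(s)z$. Choose the following independently and uniformly:

- a state $f=(\mathbf e,M)$;
- an ordered pair $(z_1,z_2)$ of distinct nonzero elements of $A$;
- an element $\zeta\in\Xi$.

Put $z_3:=z_1+z_2$, $\pi:=\langle z_1,z_2\rangle$ and $f':=(\mathbf e,M+z_3\zeta)$, and consider the lines
$$L_1:=L(f,z_1),\qquad L_2:=L(f,z_2),\qquad L_3:=x_{f'}+\langle z_3\rangle.$$
They form a *star* if they have a common point. They form a *triangle* if they lie in a single coset of $\pi$ but have no common point. In the latter case, their pairwise intersections are three distinct points.

**Lemma 3.2.** $\Pr[\text{triangle}]\le4q^{-1/2}$.

*Proof.* Fix $f$ and $\zeta$. As $z$ ranges over the nonzero vectors, the lines $L(f,z)$ are the $q-1$ edges of a graph on $A$. The same is true of the lines $x_{(\mathbf e,M+z\zeta)}+\langle z\rangle$. Let $G$ and $G'$ be the adjacency matrices of these two graphs.

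A pair $(z_1,z_2)$ that produces a triangle gives a closed walk along $L_1,L_2,L_3$, and the walk determines the pair. The number of such pairs is therefore at most
$$\operatorname{tr}(GGG')\le\|G\|_F^2\,\|G'\|_F=(2(q-1))^{3/2},$$
where $\|\cdot\|_F$ is the Frobenius norm. Dividing by $(q-1)(q-2)$ gives at most $4q^{-1/2}$ when $q\ge8$. ∎

For the next two lemmas, fix a complement $A_\pi$ of each two-dimensional subspace $\pi$. There is a unique decomposition
$$M=M^0+z_2\xi_1+z_1\xi_2,$$
where the maps in $M^0$ take values in $A_\pi$ and $\xi_1,\xi_2\in\Xi$. Let $\omega:=(\mathbf e,z_1,z_2,M^0)$.

Conditional on $\omega$, the vectors $\xi_1$ and $\xi_2$ are independent and uniform. The line $L_1$ depends only on $\xi_1$, and $L_2$ depends only on $\xi_2$. Passing from $f$ to $f'$ adds $\zeta$ to both vectors. Hence $f$ and $f'$ are independent and identically distributed given $\omega$ and $\xi_1+\xi_2$.

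**Lemma 3.3.** *Let $p:=\Pr[x_f\in L_1\cap L_2]$. Then $p\ge\beta^2-1/q$ and $\Pr[\text{star}]\ge p^3/4$.*

*Proof.* Let $\beta_f$ be the fraction of satisfied bundles at $f$. Two distinct random directions both give satisfied bundles with probability
$$\beta_f^2-\frac{\beta_f(1-\beta_f)}{q-2}\ge\beta_f^2-\frac1q.$$
Averaging over $f$ proves the first claim.

Now condition on $\omega$. For $a\in A$, let $\mu_a$ be the probability that $x_f=a$ and $a\in L_1\cap L_2$. The two lines are independent and have two points each, so Cauchy–Schwarz gives
$$\sum_a\sqrt{\mu_a}\le\sum_a\sqrt{\Pr[a\in L_1]\Pr[a\in L_2]}\le2.$$

The event defining $\mu_a$ is a property of the state $f$. Since $f$ and $f'$ are conditionally independent copies, both have this property with probability at least $\mu_a^2$. When they do, $a$ lies on all three lines. These events are disjoint for different $a$, so $\Pr[\text{star}\mid\omega]\ge\sum_a\mu_a^2$. By Hölder's inequality,
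$$\Bigl(\sum_a\mu_a\Bigr)^3\le\Bigl(\sum_a\sqrt{\mu_a}\Bigr)^2\sum_a\mu_a^2\le4\Pr[\text{star}\mid\omega].$$
The average of $\sum_a\mu_a$ over $\omega$ is $p$, so Jensen's inequality finishes the proof. ∎

So far we have not used the bits $b(e,\lambda)$. They enter in the next lemma, whose first step is the Fourier analysis of the linearity test [4].

**Lemma 3.4.** $\Pr[\text{star}]-\Pr[\text{triangle}]\le q^{-1/2}$.

*Proof.* Condition on $\omega$. For $c\in A_\pi$ and a line $L$ whose direction lies in $\pi$, define
$$\sigma_c(L):=\begin{cases}1&\text{if }c\in L,\\-1&\text{if }L\subseteq c+\pi\text{ and }c\notin L,\\0&\text{otherwise.}\end{cases}$$
Three lines of directions $z_1,z_2,z_3$ inside $c+\pi$ can be written as
$$c+t_1z_2+\langle z_1\rangle,\qquad c+t_2z_1+\langle z_2\rangle,\qquad c+t_3z_1+\langle z_3\rangle.$$
The first two meet at $c+t_1z_2+t_2z_1$, which lies on the third exactly when $t_1+t_2+t_3=0$. Thus $\sum_c\sigma_c(L_1)\sigma_c(L_2)\sigma_c(L_3)$ equals $1$ on stars, $-1$ on triangles, and $0$ otherwise.

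Define functions $\Xi\to[-1,1]$ by
$$h_1^c(\xi_1):=\sigma_c(L_1),\qquad h_2^c(\xi_2):=\sigma_c(L_2),\qquad h_3^c(\xi):=\mathbb E[\sigma_c(L_3)\mid\xi_1+\xi_2=\xi].$$
A line lies in only one coset of $\pi$, so $\sum_c\|h_j^c\|_2^2\le1$ for each $j$. By Fourier expansion on $\Xi$, followed by Cauchy–Schwarz and Parseval,
$$\begin{aligned}\Pr[\text{star}\mid\omega]-\Pr[\text{triangle}\mid\omega]&=\sum_{c,\chi}\widehat{h_1^c}(\chi)\,\widehat{h_2^c}(\chi)\,\widehat{h_3^c}(\chi)\\&\le\max_{c,\chi}\bigl|\widehat{h_1^c}(\chi)\bigr|\le\Bigl(\sum_{c,\chi}\widehat{h_1^c}(\chi)^4\Bigr)^{1/4}.\end{aligned}\tag{2}$$

Fix $z_1,z_2$ and $c$. We bound the average over $\mathbf e$ and $M^0$ of
$$\sum_\chi\widehat{h_1^c}(\chi)^4=\mathop{\mathbb E}_{\xi^1+\xi^2+\xi^3+\xi^4=0}\ \prod_{j=1}^4h_1^c(\xi^j).\tag{3}$$
Call a coordinate $i\le K$ *special* if $M^0_i=0$ and $\xi^1_i,\dots,\xi^4_i$ are the four functionals on $\mathbb F_2^2$ in some order. The coordinates are special independently, each with probability
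$$\Bigl(\frac4q\Bigr)^2\cdot\frac{24}{64}=\frac6{q^2}.$$
The probability that none is special is at most $e^{-6K/q^2}\le q^{-3}$.

Suppose that $i$ is special. This condition does not involve $\mathbf e$, so we may fix everything except the uniformly random equation $e_i$. In the factor $h_1^c(\xi^j)$, the $i$th map modulo $z_1$ is $s\mapsto\xi^j_i(s)z_2$. There are two cases.

- If $\xi_i^j=0$, neither the block nor the offset depends on $e_i$. The factor is then a constant.
- If $\xi_i^j=\lambda\in\Phi$, the block depends on $e_i$ only through $e_i(\lambda)$, and the offset depends on $e_i$ only through the summand $b(e_i,\lambda)z_2$. Translating a line of direction $z_1$ by $z_2$ negates $\sigma_c$. The factor therefore has the form $(-1)^{b(e_i,\lambda)}g_\lambda(e_i(\lambda))$, with $|g_\lambda|\le1$.

Each $\lambda\in\Phi$ occurs exactly once. By Lemma 2.2(1), the average of the product over $e_i$ has absolute value at most $\eta=q^{-3}$.

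The average of (3) is thus at most $2q^{-3}$. Summing over the $q/4$ choices of $c$ gives at most $q^{-2}$. The lemma now follows from (2) and the concavity of the fourth root. ∎

**Lemma 3.5.** *The instance $U_2$ has satisfiability less than $q^{-1/12}$.*

*Proof.* Lemmas 3.2–3.4 give $p^3/4\le5q^{-1/2}$. Consequently,
$$\beta^2\le20^{1/3}q^{-1/6}+q^{-1}<4q^{-1/6}.$$
The labeling satisfies a fraction $\beta/2<q^{-1/12}$ of the constraints. ∎

### 3.3 Duplicator's strategy

**Lemma 3.6.** $\mathcal G(U_1)\equiv_{C^k}\mathcal G(U_2)$.

*Proof.* The *scope* of a state or block is the set of unknowns it records, either directly or inside an equation. Every scope has size at most $3K$.

A good assignment $y$ whose domain contains the scope of a vertex $v$ determines a shift $g_y(v)\in A$, as follows. With $s_e$ as in (1), put
$$g_y(f):=\sum_iM_is_{e_i}$$
for a state $f$. For a block $B$, let $g_y(B)$ be the lexicographically first element of the coset
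$$\sum_{i:\ \operatorname{rank}\overline M_i=2}\overline M_is_{e_i}\ +\sum_{i:\ \operatorname{rank}\overline M_i=1}y_{e_i(\lambda_i)}\,a_i.$$
This uses only the data recorded in $B$. In both cases, the shift depends only on the restriction of $y$ to the scope.

At a coordinate of rank one, (1) gives $\overline M_is_{e_i}=(y_{e_i(\lambda_i)}+b(e_i,\lambda_i))a_i$. Hence
$$g_y(f)+g_y(B(f,z))\in o(f,z).\tag{4}$$

Duplicator maintains a good assignment $y$ on the union of the scopes of the pebbled vertices, such that each pebble pair has the form $(v,a)\mapsto(v,a+g_y(v))$. When Spoiler lifts a pair, Duplicator restricts $y$ to the remaining scopes. For each vertex $v$ separately, she chooses a good extension $y^v$ covering the scope of $v$. This is possible because $w=3Kk$. She then plays the bijection
$$(v,a)\longmapsto(v,\ a+g_{y^v}(v)).$$
If Spoiler pebbles $(v,a)$, she replaces $y$ by $y^v$, which restores the invariant.

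It remains to check that the invariant gives a partial isomorphism. Equality and adjacency are preserved. Consider adjacent pebbled vertices $(f,a)$ and $(B,a')$, where $B=B(f,z)$. Their right-hand sides in $\mathcal G(U_1)$ form the set $a+a'+\langle z\rangle$. The right-hand sides between their images in $\mathcal G(U_2)$ form the set
$$a+a'+g_y(f)+g_y(B)+o(f,z).$$
By (4), these two sets are equal. ∎

### 3.4 The lower bound

The preceding lemmas combine to give our main result.

**Theorem 3.7.** *There is an absolute constant $c_0$ with the following property. For every $q=2^m\ge8$ and every $k\ge1$, there are bipartite 1-bundled instances $\mathbb A$ and $\mathbb B$ over $\mathbb F_2^m$, on at most $(q^{c_0}k)^{mq^2/2}$ vertices, such that*

1. *$\mathbb A$ has satisfiability $1/2$;*
2. *$\mathbb B$ has satisfiability less than $q^{-1/12}$;*
3. *$\mathbb A\equiv_{C^k}\mathbb B$.*

*Proof.* Take $\mathbb A:=\mathcal G(U_1)$ and $\mathbb B:=\mathcal G(U_2)$. The three properties follow from Lemmas 2.1, 3.1, 3.5 and 3.6.

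There are $(|E|q^2)^K$ states, and at most $q-1$ times as many blocks. The lifted instances thus have at most $q^2(|E|q^2)^K$ vertices. Since $|E|=O(Kkq^{30})=O(kq^{33})$, the size bound follows. ∎

For $0<\delta\le1/16$, let $q_\delta$ be the least power of two that is at least $\delta^{-12}$.

**Corollary 3.8.**

1. *Fix $0<\delta\le1/16$. For all sufficiently large $n$, separating satisfiability $1/2$ from satisfiability less than $\delta$, on 1-bundled instances with $q_\delta$ labels and at most $n$ vertices, requires $n^{\Omega(\delta^{25})}$ variables. The implied constant is absolute. In particular, there is no FPC-definable $2\delta$-approximation on $q_\delta$ labels.*
2. *When the label set is part of the input, no FPC sentence separates $n$-vertex instances of satisfiability $1/2$ from those of satisfiability less than $(\log n)^{-1/25}$, even for sufficiently large $n$.*

*Proof.* For (1), take $q=q_\delta$, so that $K=O(\delta^{-24}\log(1/\delta))$. Apply Theorem 3.7 with $k=\lfloor n^{1/K}q^{-c_0}\rfloor$.

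For (2), Duplicator extends her strategy by the identity on the label sort. Fix $k$ and let $q$ grow. The instances then have $\log n=O(q^2\log^2q)$, so eventually $q^{-1/12}<(\log n)^{-1/25}$. ∎

## 4 An upper bound for bundled instances

We now show that, for bundled instances, the exponent in Corollary 3.8 has the right form. Throughout this section, $\mathbb A\equiv_{C^k}\mathbb B$ are $\ell$-bundled instances on $n$ vertices, and $\mathbb A$ has a labeling that satisfies every bundle. Put $\Lambda:=\log(nq)$.

We will choose a few random functionals on $A$ and keep only the edges whose subspaces they annihilate. Each functional costs a factor of $2^{-\ell}$ in the number of edges. In return, it reduces an entropy growth rate within the connected components by a factor of about $3/4$. Once this rate is small, fixing the labels of a few vertices determines a good labeling of a component.

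### 4.1 Local solutions and short forms

Let $S$ be a set of at most $k$ vertices of $\mathbb B$. Consider the maps from $S$ into $\mathbb A$ that are winning positions for Duplicator. Pull back the given labeling of $\mathbb A$ along each of them, and let $\mathrm{Sol}(S)\subseteq A^S$ be the affine hull of the resulting labelings.

Bundles are affine conditions, so every element of $\mathrm{Sol}(S)$ satisfies all bundles inside $S$. Winning positions can be restricted and extended, and taking affine hulls commutes with restriction. Therefore $\mathrm{Sol}(S)$ is nonempty, and it projects onto $\mathrm{Sol}(S')$ whenever $S'\subseteq S$.

A *form* is an expression $\sum_v\varphi_v(x_v)$, where each $\varphi_v$ is a linear functional on $A$. Its *support* is $\{v:\varphi_v\neq0\}$, and its *width* is the size of the support. There are at most $(nq)^w$ forms of width at most $w$.

Call a form *short* if its width is at most $k/4$. For short forms $P$ and $Q$, write $P\sim Q$ if $P+Q$ is constant on $\mathrm{Sol}(S)$, where $S$ contains both supports and $|S|\le k$. The choice of $S$ does not matter.

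Any four short forms are supported on a common set of size at most $k$. It follows that $\sim$ is an equivalence relation. It also follows that, when $P$, $Q$ and $P+Q$ are short, the classes of any two of them determine the class of the third.

For a random short form $X$, we write $H(X)$ for the entropy of its *class*. Joint entropies and mutual information are also taken on classes. For $X$ of width at most one, define the *growth rate*
$$r_w(X):=\inf_N\bigl(H(X+N)-H(N)\bigr),$$
where $N$ ranges over random forms of width at most $w$ that are independent of $X$.

The expression in parentheses equals $I(X;X+N)$. Thus $0\le r_w(X)\le\Lambda$. By data processing, adding another independent summand to $N$ cannot increase this mutual information; this is the Kaimanovich–Vershik inequality [10]. Add independent copies $X_1,\dots,X_t$ of $X$ to $N$ one at a time, and use $H(N)\le w\Lambda$. We obtain
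$$H(X_1+\dots+X_t)\le w\Lambda+t\,r_w(X)\qquad\text{whenever }w+t\le k/4.\tag{5}$$

### 4.2 Reducing the growth rate

The submodularity step in the next proof is the one behind the entropic Balog–Szemerédi–Gowers lemma [8, 15]. We write $r_w(X\mid\Gamma)$ for the growth rate of the conditional law of $X$. It is a random variable depending on $\Gamma$.

**Lemma 4.1.** *Let $X,Y,W$ be identically distributed random forms of width at most one, with $X+Y+W=0$. Let $\Gamma$ be a random variable that determines the class of $W$. If $t\geq1$ and $w+2t\le k/4$, then*
$$\mathbb E\,r_{2t}(X\mid\Gamma)\le\frac34\Bigl(r_w(X)+\frac{w\Lambda}t\Bigr).$$

*Proof.* Take $t$ independent copies $(X_i,Y_i,W_i,\Gamma_i)$, and let $\overline X,\overline Y,\overline W$ be the three sums. These have a common entropy $h$, and $h\le w\Lambda+t\,r_w(X)$ by (5).

Let $D$ be the class of $\overline W$. Sample $(\overline X',\overline Y')$ from the law of $(\overline X,\overline Y)$ given $D$, conditionally independently of everything else. Put
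$$a:=H(\overline X\mid D),\qquad\theta:=H(\overline X+\overline X'\mid D)-a.$$
Subadditivity gives $\theta\le a$.

We have $\overline X+\overline X'\sim\overline Y+\overline Y'$. The class of this sum is therefore determined by each of the pairs $(\overline X,\overline X')$ and $(\overline Y,\overline Y')$. Together, the two pairs carry the same information as $(D,\overline X,\overline X')$, whose entropy is $h+2a$. By submodularity,
$$4h\ge H(\overline X,\overline X')+H(\overline Y,\overline Y')\ge(h+2a)+H(\overline X+\overline X')\ge h+3a+\theta.$$
Since $\theta\le a$, we conclude that $\theta\le3h/4$.

Now condition on $\boldsymbol\Gamma=(\Gamma_1,\dots,\Gamma_t)$, which determines $D$. This leaves the conditional entropy of $\overline X'$ equal to $a$, and it cannot increase that of $\overline X'+\overline X$. Hence
$$H(\overline X'+X_1+\dots+X_t\mid\boldsymbol\Gamma)-H(\overline X'\mid\boldsymbol\Gamma)\le\theta.$$
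Given $\boldsymbol\Gamma$, the summands are independent, and every partial sum has width at most $2t$. Adding $X_i$ therefore increases the entropy by at least $r_{2t}(X_i\mid\Gamma_i)$. Taking expectations and summing over $i$ gives $t\,\mathbb E\,r_{2t}(X\mid\Gamma)\le3h/4$. ∎

**Lemma 4.2.** *Let $X$ be a random form of width at most one, with $r_w(X)\le r$ and $w\ge1$. Put*
$$s:=\lceil w\Lambda\rceil,\qquad J:=2^{\lceil4r\rceil+7},\qquad T:=sJ,$$
*and suppose that $w+T\le k/4$. Then there is a set $S$ of fewer than $T$ vertices such that, with probability greater than $3/4$, the form $X$ is equivalent to a form supported in $S$.*

*Proof.* Draw independent copies $X_1,\dots,X_T$. Call an index $i$ *new* if $X_i$ is not equivalent to any subset sum of $X_1,\dots,X_{i-1}$. It suffices to show that $T$ is new with probability less than $1/4$, for we can then fix a suitable outcome of the first $T-1$ copies.

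Suppose otherwise. The probability of being new is nonincreasing in $i$, so every index is new with probability at least $1/4$. Divide the indices into $s$ groups of size $J$, and select one index uniformly and independently from each group. The sum $\Sigma$ of the selected forms is distributed as a sum of $s$ independent copies of $X$. By (5), $H(\Sigma)\le s(r+1)$.

Distinct sets of new indices have inequivalent sums. Indeed, if two such sums were equivalent, the largest index in the symmetric difference would not be new.

Let $\nu_g$ be the number of new indices in group $g$. Reveal all the forms $X_i$, together with every selection that is not new. The remaining selections are independent and uniform among the new indices of their groups, and the class of $\Sigma$ determines them. By convexity of $\nu\log\nu$,
$$H(\Sigma)\ge\sum_{g=1}^s\mathbb E\Bigl[\frac{\nu_g}J\log\nu_g\Bigr]\ge\frac s4\log\frac J4>s(r+1).$$
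This is a contradiction. ∎

### 4.3 Constructing a labeling

**Theorem 4.3.** *There is an absolute constant $c_1$ with the following property. Let $\mathbb A\equiv_{C^k}\mathbb B$ be $\ell$-bundled instances with $n$ vertices and $q$ labels, and suppose that $\mathbb A$ has satisfiability $2^{-\ell}$. If $j\ge1$ is an integer and*
$$k\ge2^{c_1j^2}(nq)^{33(3/4)^j},$$
*then $\mathbb B$ has satisfiability at least $2^{-\ell(j+1)}/4$.*

*Proof.* For an edge $e$ of $\mathbb B$, let $Z_e$ be the subspace of its bundle, let $Z_e^\perp$ be the space of functionals vanishing on $Z_e$, and fix an endpoint $v(e)$. Choose $e$ uniformly, and then choose $\varphi_1,\dots,\varphi_{j+1}$ independently and uniformly from $Z_e^\perp$. Let $P_i$ be the form $\varphi_i(x_{v(e)})$.

Let $G_i$ be the subgraph consisting of the edges $e'$ with $\varphi_1,\dots,\varphi_i\in Z_{e'}^\perp$. Let $\Gamma_i$ record $\varphi_1,\dots,\varphi_i$ and the component of $G_i$ that contains $e$. Then $\Gamma_i$ determines $\Gamma_{i-1}$. It also determines the class of $P_i$, because $\varphi_i(x_u)\sim\varphi_i(x_v)$ along every edge $\{u,v\}$ of $G_i$.

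Set
$$\mu:=\lceil(4/3)^j\rceil,\qquad w_i:=(2\mu)^i,\qquad R_i:=\mathbb E\,r_{w_i}(P_{i+1}\mid\Gamma_i).$$
Given $\Gamma_{i-1}$, the forms $P_{i+1}$, $P_i+P_{i+1}$ and $P_i$ are identically distributed and sum to zero. Apply Lemma 4.1 to this conditional law, with $\Gamma=\Gamma_i$, $w=w_{i-1}$ and $t=\mu w_{i-1}$. Averaging over $\Gamma_{i-1}$ gives
$$R_i\le\tfrac34\bigl(R_{i-1}+\Lambda/\mu\bigr).$$
As $R_0\le\Lambda$, we obtain
$$R_j\le(3/4)^j\Lambda+3\Lambda/\mu\le4(3/4)^j\Lambda.$$

Call a value of $\Gamma_j$ *tame* if $r_{w_j}(P_{j+1}\mid\Gamma_j)\le r$, where $r:=8(3/4)^j\Lambda$. By Markov's inequality, $\Gamma_j$ is tame with probability at least $1/2$.

For this $r$ and $w=w_j$, the number $T$ in Lemma 4.2 satisfies
$$T\le2^{O(j^2)}\Lambda\,(nq)^{32(3/4)^j}\le2^{O(j^2)}(nq)^{33(3/4)^j}.$$
Here we used $(3/4)^j\Lambda\le(nq)^{(3/4)^j}$. For a large enough $c_1$, the hypothesis on $k$ therefore gives $w_j+T\le k/4$. Since $T\ge w_j$, this also justifies the applications of Lemma 4.1 above.

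Fix a tame value of $\Gamma_j$, and let $S$ be the set provided by Lemma 4.2. Call an edge $e$ of the component *pinned* if, for every $\varphi\in Z_e^\perp$, the form $\varphi(x_{v(e)})$ is equivalent to a form supported in $S$. The functionals with this property form a subspace. So if $e$ is not pinned, the property fails for at least half of $Z_e^\perp$. It follows that $e$ is pinned with conditional probability greater than $1/2$.

Choose any $y_S\in\mathrm{Sol}(S)$. For each vertex $v$ of the component, choose a label $y_v$ such that $(y_S,y_v)\in\mathrm{Sol}(S\cup\{v\})$. We claim that these labels satisfy the bundle of every pinned edge $e=\{u,v\}$, where $v=v(e)$.

Extend $(y_S,y_u)$ to an element of $\mathrm{Sol}(S\cup\{u,v\})$, and let $y'_v$ be its value at $v$. The pair $(y_u,y'_v)$ satisfies the bundle. Because $e$ is pinned, $y_S$ determines $\varphi(x_v)$ for all $\varphi\in Z_e^\perp$. Hence $y_v+y'_v\in Z_e$, and $(y_u,y_v)$ satisfies the bundle too.

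Finally, choose $\varphi_1,\dots,\varphi_j$ independently and uniformly from *all* functionals on $A$. Label each tame component of $G_j$ as above, and label the other vertices arbitrarily. Every edge belongs to $G_j$ with probability exactly $2^{-\ell j}$. Conditional on a uniformly random edge belonging to $G_j$, the edge and the functionals have the joint law analyzed above.

The expected fraction of satisfied bundles is therefore at least $2^{-\ell j}/4$. Each bundle has $2^\ell$ constraints, which gives the theorem. ∎

Let $k_\delta(n)$ be the least $k$ such that, among 1-bundled instances with $q_\delta$ labels and at most $n$ vertices, no instance of satisfiability $1/2$ is $C^k$-equivalent to an instance of satisfiability less than $\delta$.

**Corollary 4.4.** *For every $0<\delta\le1/16$ and all sufficiently large $n$,*
$$n^{\Omega(\delta^{25})}\le k_\delta(n)\le n^{O(\delta^{2/5})},$$
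*with absolute implied constants. The upper bound also holds with $q_\delta$ replaced by any fixed power of two.*

*Proof.* The lower bound is Corollary 3.8(1). For the upper bound, apply Theorem 4.3 with $\ell=1$ and $j=\lfloor\log(1/\delta)\rfloor-3$. Then $2^{-j-3}\ge\delta$. Moreover, $(3/4)^j=O(\delta^{2/5})$, because $\log(4/3)>2/5$. ∎

## 5 Conclusion

Counting logic needs $n^{\Omega(\delta^{25})}$ variables for the $(1/2,\delta)$ Unique Games gap, on a label set of size polynomial in $1/\delta$. For 1-bundled instances, this is optimal apart from the power of $\delta$.

Several questions remain. The powers $25$ and $2/5$ are far apart, and the exponent $12$ in the size of our label set is larger than the one in [16], where the completeness tends to zero. Our construction also does not reach completeness above $1/2$.

Finally, Theorem 4.3 relies on the affine structure of a fully satisfiable system of bundles. Such systems can be recognized by Gaussian elimination, so the theorem is a statement about counting logic and gives no new algorithm for Unique Games. We do not know whether $n^{\delta^{\Omega(1)}}$ variables suffice for arbitrary instances of satisfiability $1/2$.

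## Appendix: Proof of Lemma 2.2 (the parity system)

Put $\Delta:=\lceil10\eta^{-2}\rceil$ and $N:=4w(96\Delta)^4$. For each $\lambda\in\Phi$, take a separate set of $N$ unknowns. Form $\Delta N=O(w\eta^{-10})$ equations by choosing every $e(\lambda)$ uniformly from its set and every $b(e,\lambda)$ uniformly from $\mathbb F_2$, all independently.

**Property (1).** By multilinearity, it is enough to consider the $2^{3N}$ choices of functions with values $\pm1$. For each choice, the expression is an average of $\Delta N$ independent uniform signs. Hoeffding's inequality and a union bound show that the property fails with probability at most
$$2\cdot8^N\exp(-\eta^2\Delta N/2)<1/2.$$

**Expansion.** Consider a set of $s\le4w$ equations, and reveal its $3s$ unknowns in order. Each repeats an earlier one with conditional probability at most $s/N$. The probability that some set of $s$ equations has more than $5s/4$ repeats is therefore at most
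$$\binom{\Delta N}s2^{3s}\Bigl(\frac sN\Bigr)^{5s/4}\le\Bigl(24\Delta\Bigl(\frac sN\Bigr)^{1/4}\Bigr)^s\le4^{-s}.$$
These probabilities sum to at most $1/3$.

We may thus fix a system that has property (1) and in which every set of $s\le4w$ equations involves at least $7s/4$ unknowns. At least $2(7s/4)-3s=s/2$ of these unknowns occur exactly once in the set.

**Property (2).** Let $Q$ be a set of at most $w$ unknowns. Call a set of equations *$Q$-tight* if every unknown that occurs in it exactly once belongs to $Q$. Unions of $Q$-tight sets are $Q$-tight. By expansion, a $Q$-tight set of size at most $4w$ has size at most $2|Q|\le2w$.

It follows that the union $\mathrm{cl}(Q)$ of all $Q$-tight sets of size at most $2w$ is itself $Q$-tight and has size at most $2w$. Furthermore, $\mathrm{cl}(Q)$ is monotone in $Q$, it contains every equation whose unknowns all lie in $Q$, and $\mathrm{cl}(\emptyset)=\emptyset$.

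Call an assignment to $Q$ *good* if it extends to a solution of $\mathrm{cl}(Q)$. The empty assignment is good, restrictions of good assignments are good, and good assignments satisfy the equations inside their domains.

For the extension property, we show that a good assignment to $Q$ extends to a solution of any set $S\supseteq\mathrm{cl}(Q)$ with $|S|\le2w$. We argue by induction on $|S|$. If $S\ne\mathrm{cl}(Q)$, then $S$ is not $Q$-tight, so some unknown outside $Q$ occurs exactly once in $S$. The equation containing it is not in $\mathrm{cl}(Q)$, because $\mathrm{cl}(Q)$ is $Q$-tight. Remove this equation, solve the rest by induction, and then set the unknown so that the removed equation holds.

Taking $S=\mathrm{cl}(Q')$, for any $Q'\supseteq Q$ of size at most $w$, gives a good extension to $Q'$. ∎
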